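# Iterated Domain Reduction and Tower-Type Lower Bounds for Maximum Entropy Risk-Neutral Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Market data on the boundary of the consistent set force every risk-neutral density to vanish on a set of impossible prices. For calls on one asset, Bose and Murray remove this set in a single step. We show that the number of steps governs how fast the maximum entropy method converges when the set is not removed. For consistent prices of $m$ continuous piecewise affine payoffs on a compact polytope, at most $m$ steps are needed. If there is at least one, they determine an integer $1\le h\le m$, and the duality gap at multiplier norm $R$ eventually lies between two negative powers of the $(h-1)$-fold iterated logarithm of $R$. The worst possible rate is attained by option strategies on one asset. We also construct $9N$ ordinary calls on two assets and their sum, with data of polynomial size, for which constant accuracy requires multipliers as large as a tower of exponentials of height proportional to $N$. For large $N$, a price perturbation no larger than the reciprocal of such a tower moves at least $70\%$ of the maximum entropy probability onto previously impossible prices.

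**Keywords** Risk-neutral density, maximum entropy, facial reduction, Lagrangian duality, basket option, stability.

**Mathematics Subject Classification** Primary 91G80, Secondary 90C25, 90C31, 94A17

## 1 Introduction

This paper concerns the recovery of a risk-neutral density from finitely many option prices, in the case where those prices rule out part of the price domain.

Buchen and Kelly ([1], 1996) select the consistent density of greatest entropy. Borwein *et al.* ([2], 2003) justify its computation by convex duality under a constraint qualification. Bose and Murray ([3], 2014) treat call data on one asset for which this qualification fails. They delete the support of each butterfly spread of price zero, and prove that the dual problem on the remaining domain attains its optimum. A single portfolio therefore reveals all the impossible prices. We ask how far this extends, and what is lost if the deletion is omitted.

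In general such a reduction may have to be repeated. This idea is known as facial reduction (Borwein and Wolkowicz ([4], 1981)), and it appears for exponential families in the accessible faces of Csiszár and Matúš ([5], 2005). The latter authors also describe the limit of the densities along a minimizing sequence of the dual problem ([6], 2008). Sturm ([7], 2000) related the number of reduction steps to Hölder error bounds for semidefinite systems. Lindstrom *et al.* ([8], 2023) bound errors for general cones by composing one estimate for each step, and find a logarithmic error bound for the exponential cone.

The closest quantitative results on maximum entropy are the following. Straszak and Vishnoi ([9], 2019) consider finite subsets of $\mathbb Z^m$ whose convex hull has facets with small integer coefficients. Even for boundary data, multipliers of norm polynomial in $m$ and $\ln(1/\delta)$ give accuracy $\delta$, and the optimal distribution obeys an essentially square-root stability estimate. Without the condition on facets they prove a superpolynomial lower bound. Franks and Reichenbach ([10], 2021) obtain exponential lower bounds, at high precision, for scaling three-way arrays. For continuous reference measures satisfying a balance condition, Leake and Vishnoi ([11], 2020) bound the multipliers polynomially in the reciprocal distance of the data from the boundary. That bound does not apply on the boundary itself.

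We show that on the boundary no bound of elementary growth is possible, even for constant accuracy and Lebesgue measure. Throughout, the price domain is a compact polytope, the payoffs are continuous and piecewise affine, and the data are consistent.

Section 2 fixes notation and gives a first example. Section 3 describes the repeated reduction and attaches to it an integer, the *height*. Section 4 proves that the height gives the exact number of logarithms in the convergence rate of the unreduced problem (Theorem 4.1), and finds the worst rate for $m$ payoffs (Theorem 4.2). Section 5 contains the main construction (Theorem 5.1). It uses only individually priced calls on two assets and on their sum, and gives tower-type lower bounds that are uniform in the size of the market. Section 6 summarizes.

## 2 Consistent Data and the Unreduced Dual Problem

### 2.1 Notation and Definitions

Let $\Omega\subset\mathbb R^n$ be a compact convex polytope of volume $|\Omega|>0$, with a finite triangulation $\mathcal T$ into $n$-simplices. The payoffs $\mathbf f=(f_1,\dots,f_m)$ are continuous on $\Omega$ and affine on each simplex. Prices $\mathbf d\in\mathbb R^m$ are **consistent** if $\int\mathbf f\,p=\mathbf d$ for some probability density $p$ on $\Omega$, and such a $p$ is also called consistent. A set is **impossible** if every consistent density gives it probability zero. We always assume that $\mathbf d$ is consistent.

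Write $H(p)=-\int p\ln p$ and $D(q\|p)=\int q\ln(q/p)$. For a pricing tolerance $\varepsilon\ge0$, consider

$$(P_\varepsilon)\qquad\text{Maximize } H(p)\ \text{ over densities with }\ \Big\|\int\mathbf f\,p-\mathbf d\Big\|_\infty\le\varepsilon .$$

We shall see that the solution exists and is unique. It is denoted by $p^*$ when $\varepsilon=0$ and by $p^\varepsilon$ otherwise.

For $\lambda\in\mathbb R^m$ put

$$\varphi_\lambda=\langle\lambda,\mathbf f-\mathbf d\rangle,\qquad F(\lambda)=\ln\int_\Omega e^{\varphi_\lambda},\qquad p_\lambda=e^{\varphi_\lambda-F(\lambda)} .$$

The space $\mathcal G=\{\varphi_\lambda:\lambda\in\mathbb R^m\}$ consists of the payoffs of zero-cost portfolios, and $F$ is the dual objective on the unreduced domain. Every density $q$ satisfies

$$0\le D(q\|p_\lambda)=F(\lambda)-H(q)-\int\varphi_\lambda\,q. \tag{1}$$

The **duality gap at radius $R$** is

$$\Gamma(R):=\min_{\|\lambda\|_1\le R}F(\lambda)-H(p^*)=\min_{\|\lambda\|_1\le R}D(p^*\|p_\lambda).$$

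We use Pinsker's inequality $\|q-p\|_1^2\le2D(q\|p)$. Iterated logarithms and towers are written

$$\ln_0R=R,\quad \ln_{j+1}R=\ln(\ln_jR),\qquad T(0)=1,\quad T(j+1)=2^{T(j)}.$$

### 2.2 Impossible Prices that Appear in Succession

**Example 2.1** Let $\Omega=[0,2m+1]$ and $\beta_k(x)=(1-|x-k|)_+$. Thus $\beta_0$ is a put and the other $\beta_k$ are butterfly spreads. Take $\mathbf d=0$ and

$$f_1=\beta_1,\qquad f_j=\beta_{2j-1}-\beta_{2j-4}\quad(2\le j\le m).$$

The uniform density on $[2m,2m+1]$ is consistent. The price of $f_1$ makes $[0,2]$ impossible. The payoff $f_2$ changes sign on $\Omega$, but it is non-negative once $[0,2]$ has been deleted. So $[2,4]$ is impossible too, and the argument continues up to $2m$.

Notice that $f_1$ vanishes at $0$, where $f_2$ is negative. Hence adding a multiple of $f_1$ to $f_2$ never gives a non-negative payoff, and the two steps cannot be merged.

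## 3 Iterated Domain Reduction

In this section and the next, $c$ and $C$ denote positive constants that may depend on $\Omega$, $\mathcal T$, $\mathbf f$ and $\mathbf d$. The following procedure is a piecewise affine form of the reductions in [4, 5].

**Definition 3.1** Put $\mathcal T_0=\mathcal T$. Whenever $\mathcal T_j$ is defined, let $\Omega_j$ be the union of its simplices and $V_j$ the set of their vertices. In round $j\ge1$, let

$$Z_j=\{v\in V_{j-1}:\ g(v)=0\text{ for every }g\in\mathcal G\text{ with }g\ge0\text{ on }\Omega_{j-1}\}.$$

By adding finitely many such $g$, choose $g_j\in\mathcal G$ that is zero on $Z_j$ and positive on $V_{j-1}\setminus Z_j$. If $Z_j=V_{j-1}$, stop, and call $\ell=j-1$ the **depth**. Otherwise let $\mathcal T_j$ consist of the simplices of $\mathcal T_{j-1}$ on which $g_j$ vanishes identically. The others are *removed in round $j$*.

When $\ell\ge1$, the **height** is $h=\ell$ if some simplex removed in round $\ell$ has a vertex in $Z_\ell$. Otherwise it is $h=\ell-1$.

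**Lemma 3.1**

(a) *Every consistent density vanishes almost everywhere outside $\Omega_\ell$.*

(b) *We have $\ell\le m$. If $\ell\ge1$, then $h\ge1$.*

(c) *For $1\le j\le\ell+1$ and $g\in\mathcal G$, we have $\max_{Z_j}|g|\le C\max_{Z_j}g$.*

*Proof* (a) Suppose that a consistent $p$ is supported on $\Omega_{j-1}$. On this set $g_j\ge0$, with strict inequality almost everywhere on the removed simplices. Since $\int g_jp=0$, the density is supported on $\Omega_j$. Induction proves (a), and shows that all the sets $\Omega_j$ and $Z_j$ are non-empty.

(b) The spaces $\{g\in\mathcal G:g=0\text{ on }\Omega_j\}$, $0\le j\le\ell$, increase strictly, as the functions $g_j$ show. Hence $\ell\le\dim\mathcal G\le m$.

For the second claim only $\ell=1$ needs attention. As $\Omega$ is connected, some removed simplex meets $\Omega_1$. The non-negative affine function $g_1$ has a zero on that simplex, so it vanishes at one of its vertices.

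(c) Suppose that $g\le0$ on $Z_j$. For large $t$, the function $tg_j-g$ is non-negative on $V_{j-1}$, and hence on $\Omega_{j-1}$. By the definition of $Z_j$, it follows that $g=0$ on $Z_j$. Thus $\max_{Z_j}g$ is positive on the unit sphere of the finite-dimensional space $\mathcal G|_{Z_j}$, and compactness gives the claim. □

**Lemma 3.2** *Let $g$ be affine on $\Delta\in\mathcal T$, with maximum $M$ and minimum $M-\omega$. Then*

$$c\,e^M(1+\omega)^{-n}\le\int_\Delta e^g\le C\,e^M(1+\omega)^{-1}.$$

*Proof* Shrink $\Delta$ by the factor $(1+\omega)^{-1}$ towards a maximizing vertex. On the smaller simplex $g\ge M-1$, which gives the lower bound.

If $t$ is the barycentric coordinate of a minimizing vertex, then $g\le M-\omega t$. Under the uniform law on $\Delta$, this coordinate has density $n(1-t)^{n-1}\le n$. The integral is therefore at most $|\Delta|e^M\min\{1,n/\omega\}$. □

**Proposition 3.1**

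(a) *Problem $(P_0)$ has a unique solution. For some $\lambda^*\in\mathbb R^m$ it is $p^*=\mathbf 1_{\Omega_\ell}\exp(\varphi_{\lambda^*}-H(p^*))$. In particular, $\Omega\setminus\Omega_\ell$ is the largest impossible set, up to null sets.*

(b) *For $\varepsilon>0$, problem $(P_\varepsilon)$ has a unique solution. It equals $p_\lambda$ for some $\lambda$ with $F(\lambda)\le\ln|\Omega|$ and $\|\lambda\|_1\le C/\varepsilon$.*

*Proof* (a) Since $Z_{\ell+1}=V_\ell$, Lemmas 3.1(c) and 3.2 show that $g\mapsto\ln\int_{\Omega_\ell}e^g$ is coercive on $\mathcal G|_{\Omega_\ell}$. Let $\varphi_{\lambda^*}$ be a minimizer, with value $F^*$. The gradient vanishes there, which says that $p^*=\mathbf 1_{\Omega_\ell}\exp(\varphi_{\lambda^*}-F^*)$ is consistent. By Lemma 3.1(a), every consistent $q$ satisfies $D(q\|p^*)=F^*-H(q)$. This proves (a).

(b) We use the familiar duality between a tolerance and an $\ell^1$ penalty; see Dudík *et al.* ([12], 2007). By (1), $F\ge H(p^*)$. Hence $F+\varepsilon\|\cdot\|_1$ has a minimizer $\lambda$, and comparison with $0$ gives both bounds.

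The optimality conditions are $\|\nabla F(\lambda)\|_\infty\le\varepsilon$ and $\langle\lambda,\nabla F(\lambda)\rangle=-\varepsilon\|\lambda\|_1$. Since $\nabla F(\lambda)=\int\mathbf f\,p_\lambda-\mathbf d$, the density $p_\lambda$ is feasible. For each feasible $q$, identity (1) gives

$$H(q)+D(q\|p_\lambda)\le F(\lambda)+\varepsilon\|\lambda\|_1=H(p_\lambda).\qquad\square$$

**Remark 3.1** Consider the bounded case of [3], with hat functions $h_i$ at nodes $k_i$ and butterfly prices $\eta_i$. Every $g\in\mathcal G$ satisfies $\sum_i\eta_ig(k_i)=0$, so one may take $g_1=\sum_{\eta_i=0}h_i$. The consistency conditions of [3, Theorem 3.1] keep each node with $\eta_i>0$ in $\Omega_1$. A second round therefore removes nothing, and $\ell\le1$.

**Example 3.1 (Example 2.1 revisited)** Write $\lambda=-(a_1,\dots,a_m)$ and $a_{m+1}=0$. Then

$$\varphi_\lambda(2j-1)=-a_j,\qquad\varphi_\lambda(2j-2)=a_{j+1}\qquad(1\le j\le m), \tag{2}$$

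and $\varphi_\lambda=0$ on $[2m,2m+1]$. Non-negativity on $[2j-2,2m+1]$ means that $a_j\le0$ and $a_i=0$ for $i>j$. Consequently $\Omega_j=[2j,2m+1]$ and $\ell=h=m$. The density $p^*$ is uniform on $[2m,2m+1]$, so $H(p^*)=0$.

## 4 Convergence Rates without Domain Reduction

### 4.1 The Height Determines the Number of Logarithms

If $\ell=0$, then $\Gamma(R)=0$ for large $R$. The next theorem covers every other case.

**Theorem 4.1 (Rates for piecewise affine payoffs)** *Suppose that the data are consistent, with depth $\ell\ge1$ and height $h$. There are positive constants $\alpha$, $\alpha'$ and $C$, depending on the data, with the following properties.*

(a) *For all sufficiently large $R$,*

$$(\ln_{h-1}R)^{-\alpha'}\le\Gamma(R)\le(\ln_{h-1}R)^{-\alpha}\qquad\text{and}\qquad\Gamma(R)\le\frac{C}{\ln_{\ell-1}R}.$$

(b) *For all sufficiently small $\varepsilon>0$,*

$$\big(\ln_{h-1}\tfrac1\varepsilon\big)^{-\alpha'}\le\int_{\Omega\setminus\Omega_\ell}p^\varepsilon\le\|p^\varepsilon-p^*\|_1\le\big(\ln_{h-1}\tfrac1\varepsilon\big)^{-\alpha}.$$

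Both lower bounds come from one lemma. It rests on the fact that each round replaces the available size of the exponent by its logarithm.

**Lemma 4.1** *Suppose that $\ell\ge1$. There is $\alpha'>0$ such that, for large $R$, the conditions $\|\lambda\|_1\le R$ and $F(\lambda)\le\ln|\Omega|$ imply*

$$\int_{\Omega\setminus\Omega_\ell}p_\lambda\ge(\ln_{h-1}R)^{-\alpha'}.$$

*Proof* Put $g=\varphi_\lambda$ and $M_j=\max_{\Omega_j}|g|$, so that $M_0\le CR$. On each simplex of $\mathcal T_{j-1}$, the integral of $e^g$ is at most $|\Omega|$ and the oscillation of $g$ is at most $2M_{j-1}$. Lemma 3.2 gives $g\le C\ln(2+M_{j-1})$ on $V_{j-1}$. Since $V_j\subset Z_j\subset V_{j-1}$, Lemma 3.1(c) yields

$$M_j\le\max_{Z_j}|g|\le C\ln(2+M_{j-1})\qquad(1\le j\le\ell). \tag{3}$$

In particular, $M_{\ell-1}\le C\ln_{\ell-1}R$ for large $R$.

If $h=\ell$, some simplex $\Delta$ removed in round $\ell$ has a vertex in $Z_\ell$. By (3), $\max_\Delta g\ge-C\ln(2+M_{\ell-1})$. Lemma 3.2 then gives

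$$\int_\Delta e^g\ge c\,(2+M_{\ell-1})^{-C}.$$

If $h=\ell-1$, then $\ell\ge2$, and any $\Delta$ removed in round $\ell$ satisfies

$$\int_\Delta e^g\ge|\Delta|\,e^{-M_{\ell-1}}\ge|\Delta|\,(\ln_{\ell-2}R)^{-C}.$$

In either case, divide by $e^{F(\lambda)}\le|\Omega|$ and enlarge the exponent to absorb the constants. □

*Proof of Theorem 4.1* We begin with the lower bounds. A minimizer of $F$ on the ball of radius $R$ has $F(\lambda)\le F(0)=\ln|\Omega|$. By Jensen's inequality,

$$D(p^*\|p_\lambda)\ge-\ln\int_{\Omega_\ell}p_\lambda\ge\int_{\Omega\setminus\Omega_\ell}p_\lambda .$$

Lemma 4.1 now gives the lower bound in (a). It gives the one in (b) through Proposition 3.1(b), with $R=C/\varepsilon$ and a larger $\alpha'$.

For the upper bounds, put $K=1+\sum_{j\le\ell}\max_\Omega|g_j|$ and

$$r_1=cR,\qquad r_{j+1}=\frac{\ln r_j}{2K},\qquad g=\varphi_{\lambda^*}-\sum_{j=1}^\ell r_jg_j .$$

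For large $R$ the $r_j$ are positive and decreasing in $j$, and $r_j$ is comparable to $\ln_{j-1}R$. If $c$ is small enough, then $g=\varphi_\lambda$ with $\|\lambda\|_1\le R$. As $g=\varphi_{\lambda^*}$ on $\Omega_\ell$,

$$\Gamma(R)\le\ln\Big(1+e^{-H(p^*)}\int_{\Omega\setminus\Omega_\ell}e^g\Big)\le C\int_{\Omega\setminus\Omega_\ell}e^g .$$

Let $\Delta$ be removed in round $j$. On $\Delta$, the functions $g_1,\dots,g_{j-1}$ vanish, while $g_j$ is non-negative and not identically zero. Lemma 3.2 gives $\int_\Delta e^{-r_jg_j}\le C/r_j$. There are two cases.

- If $j<\ell$, the later terms of $g$ contribute a factor of at most $e^{Kr_{j+1}}=r_j^{1/2}$. Hence $\int_\Delta e^g\le Cr_j^{-1/2}$.
- If $j=\ell$, then $\int_\Delta e^g\le C/r_\ell$. When $h=\ell-1$ we also have $\min_\Delta g_\ell>0$, and the bound improves to $Ce^{-cr_\ell}=Cr_{\ell-1}^{-c/(2K)}$.

Summing over $\Delta$ proves both upper bounds in (a), since $r_j^{-1/2}=o(1/r_\ell)$ for $j<\ell$.

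Finally, we pass from dual bounds to stability by a comparison of the kind used in [9]. Let $\lambda$ minimize $F$ on the ball of radius $R=\varepsilon^{-1/2}$. Since $H(p^\varepsilon)\ge H(p^*)$, identity (1) gives

$$D(p^*\|p_\lambda)=\Gamma(R),\qquad D(p^\varepsilon\|p_\lambda)\le\Gamma(R)+\varepsilon^{1/2}.$$

Two applications of Pinsker's inequality prove the upper bound in (b), with a smaller $\alpha$. □

By Remark 3.1, these rates are polynomial for call data on one asset.

### 4.2 The Worst Rate for $m$ Payoffs

Since $\ell\le m$, Theorem 4.1 gives $\Gamma(R)=O(1/\ln_{m-1}R)$ for every consistent data set with $m$ payoffs. This cannot be improved.

**Theorem 4.2 (Sharpness)** *For each $m\ge1$, the data of Example 2.1 satisfy*

$$\lim_{R\to\infty}\Gamma(R)\,\ln_{m-1}R=2 .$$

*Proof* Let

$$\psi(s,t)=\int_0^1e^{(1-x)s-xt}\,dx .$$

This function increases in $s$ and decreases in $t$, and it equals $(e^s-e^{-t})/(s+t)$ when $s+t\ne0$. By (2),

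$$e^{F(\lambda)}=1+2\psi(0,a_m)+\sum_{j=1}^{m-1}\big[\psi(a_{j+1},a_j)+\psi(a_{j+2},a_j)\big]. \tag{4}$$

Fix $0<\kappa<1$, and take $a_1=\kappa R$ and $a_{j+1}=\kappa\ln a_j$ for $j<m$. For large $R$ we have $\|\lambda\|_1\le R$, and $a_m\sim\kappa\ln_{m-1}R$. The $j$th bracket in (4) is at most $2a_j^{\kappa-1}=o(1/a_m)$. The upper limit in the theorem is therefore at most $2/\kappa$, and we let $\kappa\to1$.

Conversely, a minimizer on the ball satisfies $a_1\le R$ and $e^{F(\lambda)}\le2m+1$. If $j<m$ and $a_j\le t$, then (4) gives $\psi(a_{j+1},t)\le2m+1$. However, $\psi((1+\eta)\ln t,t)\to\infty$ as $t\to\infty$, for every $\eta>0$. Thus $a_{j+1}\le(1+o(1))\ln t$. By induction, $a_m\le(1+o(1))\ln_{m-1}R$, and so

$$\Gamma(R)\ge\ln\big(1+2\psi(0,a_m)\big)\ge\frac{2-o(1)}{\ln_{m-1}R}.\qquad\square$$

**Remark 4.1** In this example the convex hull of $\mathbf f(\Omega)$ is $\{y:y_1\ge0,\ \|y\|_1\le1\}$, whose facet coefficients lie in $\{0,\pm1\}$. The polynomial bounds of [9] apply to the finite set $\mathbf f(\Omega\cap\mathbb Z)$, which has the same convex hull. The slow rate is thus caused by the continuous reference measure.

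## 5 Call Options on Two Assets and Their Sum

Example 2.1 quotes strategies without quoting the individual options in them. By Remark 3.1, the effect disappears when all those options are priced. We now show that it returns with two assets, whose prices we denote by $x$ and $y$. In this section $C$ is an absolute constant.

**Theorem 5.1 (Tower-type lower bounds for call data)** *Let $N\ge6$ be even and $\Omega=[0,12N^4]^2$. There are $3N$ calls on each of $x$, $y$ and $x+y$, with strikes in $\frac12\mathbb Z\cap[0,24N^4]$ and consistent prices in $\frac1{2N}\mathbb Z$, and there are sets $U_0\subset U$ made up of $N$ and $4N-6$ disjoint unit squares, such that the following hold for every integer $1\le r\le N/2-2$.*

(a) *The density $p^*$ is uniform on $U_0$, the set $\Omega\setminus U_0$ is impossible, and $\ell=h=N/2-1$.*

(b) $\Gamma(T(r))\ge\ln4-(3r+21)/N$.

(c) *If $1/T(r)\le\varepsilon\le N^{-4}$ and $p_U$ is the uniform density on $U$, then*

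$$\|p^\varepsilon-p_U\|_1\le C\sqrt{r/N}.$$

For instance, $N=40$ and $r=5$ give a market of $360$ calls in which every multiplier of norm at most $2^{65536}$ leaves a duality gap greater than $0.48$. The proof is completed in Section 5.3.

### 5.1 Construction of the Market

Put $A=6N^2$ and $B=12N^3$. For integers $i$, define

$$\begin{aligned}
x_{2i}&=B+iA+iB-2i^2-2i, & y_{2i}&=B-iA-2i^2+4i,\\
x_{2i+1}&=B+(i+1)A+iB-2i^2+2i,\qquad & y_{2i+1}&=2B-iA-2i^2-4i,
\end{aligned}$$

and $z_a=x_a+y_a$. Thus

$$z_{2i}=(i+2)B-4i^2+2i,\qquad z_{2i+1}=A+(i+3)B-4i^2-2i .$$

The **sites** are the integers $0,\dots,N-1$. For $1\le j\le N-2$, **block $j$** consists of three ordered triples $(a,b,c)$. They are the cyclic shifts of $(j-1,j,j+1)$ if $j$ is odd, and of $(j+1,j,j-1)$ if $j$ is even. Set $\delta_{j,j}=-4$ and $\delta_{j,j\pm1}=2$.

**Lemma 5.1** *If $(a,b,c)$ belongs to block $j$, then $x_a+y_b-z_c=\delta_{j,c}$. Every triple of sites that is in no block and is not of the form $(a,a,a)$ satisfies $|x_a+y_b-z_c|\ge2N^2$.*

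*Proof* Substitution gives the following values, for all integers $i$ and identically in $A$ and $B$.

| $(a,b,c)$ | $x_a+y_b-z_c$ |
|---|---|
| $(2i,\,2i+1,\,2i+2)$ and $(2i+1,\,2i+2,\,2i)$ | $2$ |
| $(2i+2,\,2i,\,2i+1)$ | $-4$ |
| $(2i+1,\,2i,\,2i-1)$ and $(2i,\,2i-1,\,2i+1)$ | $2$ |
| $(2i-1,\,2i+1,\,2i)$ | $-4$ |

For the second claim, write each index as $a=2i_a+e_a$ with $e_a\in\{0,1\}$. At a site, the terms of $x_a$ or $y_a$ that involve neither $A$ nor $B$ have a sum of modulus at most $N^2$. Hence $x_a+y_b-z_c$ differs by at most $4N^2$ from $kA+k'B$, where

$$k=i_a+e_a-i_b-e_c,\qquad k'=i_a+e_b-i_c-e_c .$$

We have $|k|\le N$ and $B=2NA$. So $|kA+k'B|\ge A=6N^2$ unless $k=k'=0$.

For fixed $a$, the equations $k=k'=0$ have exactly four integer solutions $(b,c)$, one for each choice of $(e_b,e_c)$. These are accounted for by $(a,a,a)$ and the three triples in the table with first entry $a$. □

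For each site define

$$X_a=[x_a,x_a+1],\qquad Y_a=[y_a,y_a+1],\qquad J_a=[z_a-4,z_a+4].$$

The intervals $X_a$ and $Y_a$ lie in $[B/2,NB]$, and $NB=12N^4$. Applying Lemma 5.1 to triples with exactly two equal entries shows that each of the three families is pairwise disjoint. The same lemma identifies

$$U:=\Big\{(x,y):\ x\in\bigcup_aX_a,\ \ y\in\bigcup_aY_a,\ \ x+y\in\bigcup_aJ_a\Big\}.$$

It consists of the $N$ **diagonal squares** $X_a\times Y_a$, whose union we call $U_0$, and one square $X_a\times Y_b$ for each triple $(a,b,c)$ of each block. On the latter square, $x+y\in J_c$.

A block and its three diagonal squares form a perturbed copy of the hexagonal switching pattern of discrete tomography; see Hajdu and Tijdeman ([13], 2001). For each of its three sites $a$, the block has exactly one square with $x\in X_a$, one with $y\in Y_a$, and one with $x+y\in J_a$.

For each of $x$, $y$ and $x+y$, take as strikes the number $0$, the $2N$ endpoints of the corresponding intervals, and the midpoints of the $N-1$ gaps between them. Price these $9N$ calls by the uniform density $p_{U_0}$ on $U_0$. Each payoff is affine on each diagonal square, with central value in $\frac12\mathbb Z$, so the prices lie in $\frac1{2N}\mathbb Z$. Let $\mathcal T$ refine the subdivision of $\Omega$ by the strike lines.

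On $U$, the combinations of cash and calls are exactly the functions

$$u(x)+v(y)+w(x+y),\qquad u,\ v,\ w\ \text{ affine on each } X_a,\ Y_a,\ J_a\text{ respectively}. \tag{5}$$

Such a combination belongs to $\mathcal G$ if it vanishes on $U_0$. One example is

$$\rho(x,y)=\operatorname{dist}\Big(x,\bigcup X_a\Big)+\operatorname{dist}\Big(y,\bigcup Y_a\Big)+\operatorname{dist}\Big(x+y,\bigcup J_a\Big).$$

Its zero set is $U$. Its call coefficients are $-1$ at strike $0$, $+1$ at the endpoints and $-2$ at the midpoints. Their $\ell^1$ norm is at most $12N$.

On the square with triple $(a,b,c)$ we use the centred coordinates

$$s=x-x_a-\tfrac12,\qquad t=y-y_b-\tfrac12,\qquad\sigma=x+y-z_c-1=\delta+s+t .$$

Here $\delta=\delta_{j,c}$ in block $j$, and $\delta=0$ on a diagonal square.

### 5.2 The Impossible Prices

**Lemma 5.2** *For $1\le i\le N/2-1$, the set $\Omega_i$ is the union of $U_0$ and the squares of the blocks $j$ with $i<j<N-1-i$. Moreover, $\ell=h=N/2-1$.*

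*Proof* We use induction on $i$. Call the blocks $i,\dots,N-1-i$ *active* in round $i$. There are at least two of them.

We first show that the two outermost active blocks are removed. For a site $a$, (5) provides $G_a\in\mathcal G$ that equals

$$(x_a+1-x)\mathbf 1_{X_a}(x)+(y_a+1-y)\mathbf 1_{Y_a}(y)+(x+y-z_a-2)\mathbf 1_{J_a}(x+y)$$

on $U$. It vanishes on $U_0$ and on every block not involving $a$. If $j=a\pm1$, its values on the three squares of block $j$ are

$$\tfrac12-s,\qquad\tfrac12-t,\qquad1+s+t .$$

Hence $G_{i-1}+G_{N-i}$ is non-negative on all active blocks, and positive almost everywhere on the two outermost ones. In round $1$, add a large multiple of $\rho$ to make this function positive at every vertex outside $U$. This also removes all simplices not contained in $U$.

Next we show that nothing else is removed. Let $g\in\mathcal G$ be non-negative on $\Omega_{i-1}$. Since $\int g\,p_{U_0}=0$, it vanishes on $U_0$. Its three affine pieces at site $a$ therefore have the form

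$$u_a-\gamma_as,\qquad v_a-\gamma_at,\qquad-u_a-v_a+\gamma_a\sigma .$$

On the square $(a,b,c)$ of block $j$,

$$g=u_a+v_b-u_c-v_c+\gamma_c\delta_{j,c}+(\gamma_c-\gamma_a)s+(\gamma_c-\gamma_b)t .$$

Let $\mu\le\nu$ be the two numbers $\gamma_{j\pm1}-\gamma_j$. The minima of $g$ over the three squares of the block add up to

$$2(\mu+\nu)-|\mu|-|\nu|-|\nu-\mu|=(3\mu-|\mu|)+(\nu-|\nu|). \tag{6}$$

For an active block this is non-negative, which forces $\mu\ge0$. Thus $\gamma_{j\pm1}\ge\gamma_j$ for all active $j$, and so $\gamma_i=\dots=\gamma_{N-1-i}$.

On an active block that is not outermost, $g$ is now constant on each square. The three constants are non-negative and sum to zero, so they vanish. This proves the description of $\Omega_i$.

After round $N/2-1$ only $U_0$ remains. The procedure then stops, because $p_{U_0}$ is consistent and positive on $U_0$. Finally, an outermost active block has $\mu=0$, so (6) is zero. Hence $g_\ell$ has a zero on a simplex removed in the last round, and $h=\ell$. □

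### 5.3 An Almost Consistent Density of High Entropy

We now put substantial mass on nearly all the impossible squares. The resulting pricing error is passed from block to block towards the two ends. It shrinks exponentially at each step, while the total entropy cost stays small.

**Lemma 5.3** *For $1\le r\le N/2-2$ there is a density $q$ on $U$ with*

$$\Big\|\int\mathbf f\,q-\mathbf d\Big\|_\infty\le\frac2{N\,T(r)},\qquad H(q)\ge\ln(4N)-\frac{3r+19}N .$$

*Proof* *Step 1: masses and widths.* Put $\theta=1/(4N)$. For the *central* blocks $r<j<N-1-r$, set $\theta_j=\theta$ and $w_j=1$. For $j=r,r-1,\dots,1$, set

$$w_j=\frac1{T(r+1-j)},\qquad\theta_j=\frac{2\theta_{j+1}w_{j+1}}{3-w_j}, \tag{7}$$

and give block $N-1-j$ the same values as block $j$. For $j\le r$ we have $\theta_j\le\theta_{j+1}w_{j+1}$ and $\ln(1/w_j)=(\ln2)/w_{j+1}$. Therefore $\theta_j\le\theta$ and

$$\sum_{j\le r}\theta_j\le2\theta,\qquad\sum_{j\le r}\theta_j\ln\frac1{w_j}\le\ln2\sum_{j\le r}\theta_{j+1}\le3\theta\ln2 . \tag{8}$$

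Also $\theta_r=4\theta/5$, and $\theta_j\le16\theta/55<\theta/3$ for $j<r$.

*Step 2: the squares of the blocks.* Give each square of block $j$ mass $\theta_j$. On its square $(a,b,c)$, write $\xi_{ca}=s$ and $\xi_{cb}=t$. The six coordinates of the block are thereby indexed by the ordered pairs of its distinct sites.

Let $o$ be the outer site of the block, namely $o=j-1$ if $j<N/2$ and $o=j+1$ otherwise. On each square take the two coordinates independent and uniform, with these ranges:

- $\xi_{oa}$ ranges over $[-\frac12,-\frac12+w_j]$, for both sites $a\ne o$;
- $\xi_{ao}$ ranges over $[\frac12-w_j,\frac12]$, for both sites $a\ne o$;
- the other two coordinates range over $[-\frac12,\frac12]$.

Their means $\bar\xi$ are $-(1-w_j)/2$, $(1-w_j)/2$ and $0$ respectively.

*Step 3: the diagonal squares.* Let $\sum_{j\sim a}$ denote a sum over the blocks involving site $a$, of which there are at most three. Give $X_a\times Y_a$ the mass

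$$m_a=4\theta-\sum_{j\sim a}\theta_j\ \ge\ \theta+\sum_{j\sim a}(\theta-\theta_j).$$

Then each event $\{x\in X_a\}$, $\{y\in Y_a\}$ and $\{x+y\in J_a\}$ has mass $1/N$, as it does under $p_{U_0}$. In particular, the total mass is one.

Choose the means $\bar s_a$ and $\bar t_a$ on this square so that $s$ integrates to zero over $\{x\in X_a\}$ and $t$ integrates to zero over $\{y\in Y_a\}$. We check that this is possible. Block $j$ contributes at most $\theta_j(1-w_j)/2$ in modulus to either integral. This is zero for a central block. It is at most $\theta/4$ for blocks $r$ and $N-1-r$, which share no site. For every other block $\theta_j\le\theta/3$, so it is at most $(\theta-\theta_j)/4$. Hence $|\bar s_a|,|\bar t_a|\le\frac14$.

Spread the mass $m_a$ uniformly over the rectangle with centre $(\bar s_a,\bar t_a)$ and side lengths $1-2|\bar s_a|$ and $1-2|\bar t_a|$. This completes the definition of $q$.

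*Step 4: prices.* All calls on $x$ and on $y$ are priced exactly. By the choice of the diagonal means,

$$E_c:=\int_{\{x+y\in J_c\}}\sigma\,q=\sum_{j\sim c}\theta_j\,e_{j,c},\qquad e_{j,c}=\delta_{j,c}+\sum_{a\ne c}(\bar\xi_{ca}-\bar\xi_{ac}),$$

where the last sum is taken within block $j$. The values of $e_{j,c}$ at the outer site, the middle site and the remaining site are

$$2w_j,\qquad-3-w_j,\qquad3-w_j .$$

Put $\tau_j^\pm=\theta_je_{j,j\pm1}$ for $1\le j\le N-2$, and $\tau^\pm_j=0$ otherwise. Since the three values sum to zero,

$$E_c=(\tau_{c+1}^--\tau_c^+)-(\tau_c^--\tau_{c-1}^+).$$

By (7) and symmetry, $\tau_j^+=\tau_{j+1}^-$ for $1\le j\le N-3$. So $E_c=0$ except at $c=0,1,N-2,N-1$, where $|E_c|=2\theta_1w_1$. Under $p_{U_0}$ all the corresponding integrals vanish. A call on $x+y$ has slope $0$ or $1$ on each $J_c$, so its pricing error is at most $8\theta_1w_1\le2/(NT(r))$.

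*Step 5: entropy.* On each square $S$ of $U$, the density $q$ spreads its mass $q(S)$ uniformly over a rectangle, of area $A_S$ say. Thus

$$H(q)=\sum_Sq(S)\ln\frac1{q(S)}-\sum_Sq(S)\ln\frac1{A_S}.$$

A site involved in three central blocks has $m_a=\theta$. So all squares have mass at most $\theta$, apart from at most $2r+4$ diagonal squares of mass at most $4\theta$. The first sum is therefore at least $\ln(4N)-(2r+4)(\ln4)/N$.

By (8), the blocks contribute $4\sum_j\theta_j\ln(1/w_j)\le24\theta\ln2<17\theta$ to the second sum. For $0\le u\le\frac14$ we have $-\ln(1-2u)\le4u$. The diagonal squares therefore contribute at most

$$4\sum_am_a(|\bar s_a|+|\bar t_a|)\le4\sum_j2\theta_j(1-w_j)\le32\theta .$$

The second sum is thus at most $49\theta<13/N$. Since $(2r+4)\ln4+13\le3r+19$, the lemma follows. □

*Proof of Theorem 5.1* (a) This follows from Lemmas 3.1(a) and 5.2, because $p_{U_0}$ has the greatest entropy among all densities on $U_0$. In particular, $H(p^*)=\ln N$.

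(b) If $\|\lambda\|_1\le T(r)$, then (1) and Lemma 5.3 give

$$F(\lambda)\ge H(q)+\int\varphi_\lambda\,q\ge\ln(4N)-\frac{3r+21}N .$$

(c) Choose $\lambda$ with $\varphi_\lambda=-N^2\rho$ and $\|\lambda\|_1\le12N^3$. By Lemma 5.1, the set $\{\rho\le1/N\}$ is covered by the squares of $U$, each enlarged by $1/N$ on every side. Hence

$$e^{F(\lambda)}\le4N(1+2/N)^2+144N^8e^{-N},$$

so that $F(\lambda)\le\ln(4N)+C/N$.

Since $\varepsilon\ge1/T(r)$, the density $q$ is feasible for $(P_\varepsilon)$, and $H(p^\varepsilon)\ge H(q)$. Using (1) and $\varepsilon\le N^{-4}$, we obtain

$$D(p^\varepsilon\|p_\lambda)\le F(\lambda)-H(q)+12N^3\varepsilon\le\frac{Cr}N,\qquad D(p_U\|p_\lambda)=F(\lambda)-\ln(4N-6)\le\frac CN .$$

Pinsker's inequality completes the proof. □

**Corollary 5.1 (Instability under exact calibration)** *There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large even $N$, the calls of Theorem 5.1 have a second consistent price vector $\mathbf d'$ with*

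$$\|\mathbf d'-\mathbf d\|_\infty\le1/T(\lfloor\kappa N\rfloor),$$

*whose maximum entropy density gives probability at least $0.7$ to prices that are impossible under $\mathbf d$.*

*Proof* Take $r=\lfloor\kappa N\rfloor$ and $\varepsilon=1/T(r)$, so that $\varepsilon\le N^{-4}$ for large $N$. Put $\mathbf d'=\int\mathbf f\,p^\varepsilon$. Every density consistent with $\mathbf d'$ is feasible for $(P_\varepsilon)$, so $p^\varepsilon$ is the maximum entropy density for $\mathbf d'$. By Theorem 5.1(c),

$$\int_{U\setminus U_0}p^\varepsilon\ge\frac{3N-6}{4N-6}-C\sqrt\kappa .$$

This exceeds $0.7$ when $\kappa$ is small and $N$ is large. □

**Remark 5.1** The instability also occurs between data sets that both admit strictly positive densities. Each $p^\varepsilon$ is positive throughout $\Omega$, and $p^{\varepsilon'}\to p^*$ in $L^1$ as $\varepsilon'\to0$ by Theorem 4.1. For small enough $\varepsilon'$, the price vectors of $p^\varepsilon$ and $p^{\varepsilon'}$ differ by at most $2/T(\lfloor\kappa N\rfloor)$. These two maximum entropy densities nevertheless differ by more than $1.3$ in $L^1$.

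## 6 Conclusions

For calls on one asset over a bounded domain, the reduction of Bose and Murray ([3], 2014) ends after one round, and omitting it still leaves polynomial convergence rates. Neither property extends to calls on two assets and their sum. There, $m$ calls can require $m/18-1$ rounds, against a general upper bound of $m$. Over a range of tolerances reaching down to the reciprocal of a tower, the unreduced method returns a density whose mass lies mostly on impossible prices. A tiny pricing residual is therefore no guarantee that the maximum entropy density has been found.

Our examples are specially constructed, and we make no claim about how often large depth occurs in market data. Theorem 4.1 determines the number of logarithms for every consistent piecewise affine data set on a compact polytope, but it does not determine the best exponents. Those exponents, and the corresponding theory on unbounded domains, remain to be found.
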